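\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\title{Minibatch objectives for the multi-marginal Monge problem:\\ non-uniqueness and sharp exponents in the batch size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether the solution of the multi-marginal Monge problem with quadratic cost can be characterized as the minimizer of a minibatch objective, that is, the expectation of a continuous function of $k$ sampled input--output pairs of the map and $k$ samples from each target. We prove that in dimension $d\ge2$ this is impossible for every $k$. If the Monge solution is a minimizer for all smooth positive densities on a ball, then some non-optimal transport maps are minimizers too. We then determine the smallest worst-case error in the transport cost that near-minimizers of such an objective can have. For two marginals it is of order $1/(k\log^2k)$ in the plane and of order $1/k$ for all $d\ge3$, with constants independent of $d$. For three or more marginals it is of order $k^{-2/d}$ up to a logarithmic factor. The upper bounds are attained by adding maximum mean discrepancies, with fixed weights, to a minibatch Monge gap.
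\end{abstract}

\section{Introduction}\label{sec:1}

The purpose of this paper is to determine how accurately a loss computed on minibatches can single out an optimal transport map. Let $B$ be the closed unit ball of $\R^d$, let $N\ge2$, and let $\mu=(\mu_1,\ldots,\mu_N)$ be a tuple of probability measures on $B$. We call $\mu$ \emph{smooth} if each $\mu_i$ has a positive $C^\infty$ density on $B$. By a \emph{map} we mean a Borel map $T=(T_1,\ldots,T_N):B\to B^N$ with $T_1(x)=x$. The multi-marginal Monge problem is to minimize
\begin{equation}\label{eq:monge}
 M(T)=\int_B c(T(x))\,\mu_1(dx),\qquad c(x_1,\ldots,x_N)=\sum_{i<j}|x_i-x_j|^2,
\end{equation}
subject to $T_i\sharp\mu_1=\mu_i$ for all $i$. For smooth $\mu$ it has a unique solution $T^*$, and $T^*\sharp\mu_1$ is the unique solution of the Kantorovich relaxation \cite{GS}.

Nakano and Saito \cite{NS} approximate $T^*$ by neural networks trained on
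\begin{equation}\label{eq:pen}
 M(T)+\sum_{i=2}^N\lambda_i\,\gamma_K(T_i\sharp\mu_1,\mu_i)^2,
\end{equation}
where $\gamma_K$ is the maximum mean discrepancy (MMD). This objective has an unbiased estimator on a batch of two samples, and it requires neither dual potentials nor a special architecture. Its drawback is that the constraints are recovered only in the limit $\lambda_i\to\infty$. One would like a loss with the same advantages whose minimizer is exactly $T^*$.

We study this question for all continuous losses of a batch of size $k$ at once. An objective is called \emph{proper} if $T^*$ is one of its minimizers for every smooth $\mu$. Theorem~\ref{thm:1} shows that for $d\ge2$ every proper objective also has minimizers that satisfy the constraints and are not optimal. When $N=2$ this happens for every smooth $\mu$. So no choice of kernel, penalty or fixed batch size gives an exact objective.

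Theorems~\ref{thm:2} and~\ref{thm:3} measure the defect. The smallest worst-case cost error of near-minimizers, over all proper objectives with batch size $k\ge2$, has the following order.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $d=1$ & $d=2$ & $d\ge3$\\
\midrule
$N=2$ & $0$ & $1/(k\log^2k)$ & $1/k$\\
$N\ge3$ & $0$ & $1/k$, up to logarithms & $k^{-2/d}$, up to logarithms\\
\bottomrule
\end{tabular}
\end{center}
The constants in the first row are absolute. Hence, for two marginals, accuracy $\varepsilon$ is reached with batches of size $O(1/\varepsilon)$ in any dimension. With a third marginal, every proper objective needs batches of size about $\varepsilon^{-d/2}$.

The objective that attains the upper bounds uses the Monge gap of Uscidda and Cuturi \cite{UC}. The bias of particular minibatch transport losses is studied in \cite{Bel,Fat}, and the general question of which quantities minimize an expected loss of several observations is studied in \cite{CFMW}. We are not aware of an earlier lower bound for transport maps that applies to arbitrary losses.

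Our proofs reduce the problem to plans that cannot be improved by rearranging any $k$ points of their support. For $N=2$ these are the $k$-cyclically monotone plans. It is classical that they need not be optimal \cite{Asp}. Chambolle and Hertrich \cite{CH} encounter them in their study of reflow with minibatch couplings and give another non-optimal example. The table also gives the worst-case excess cost of such plans. It is thus a quantitative form of the theorem that cyclical monotonicity implies optimality \cite{Roc,Gri}.

Section~\ref{sec:2} collects background material, and Section~\ref{sec:3} defines minibatch objectives. The non-uniqueness theorem is proved in Section~\ref{sec:4} and the rates in Section~\ref{sec:5}.

\section{Hilbert space embeddings and optimal sets}\label{sec:2}

Fix a continuous and integrally strictly positive definite kernel $K$, for instance a Gaussian kernel. The formula
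\[
 \gamma_K(\alpha,\beta)^2=\iint K(x,y)\,(\alpha-\beta)(dx)\,(\alpha-\beta)(dy)
\]
defines a metric on the probability measures on $B$ \cite{Sri}. For independent $X,X'\sim\alpha$ and $Y,Y'\sim\beta$,
\begin{equation}\label{eq:mmd}
 \gamma_K(\alpha,\beta)^2=\E\left[K(X,X')-2K(X,Y)+K(Y,Y')\right].
\end{equation}

Points of $B^N$ are written $z=(x_1,\ldots,x_N)$. A \emph{plan} is a probability measure $\pi$ on $B^N$. We put $M(\pi)=\int c\,d\pi$ and define the \emph{excess cost}
\[
 \Delta(\pi)=M(\pi)-\min\{M(\pi'):\pi'\text{ has the same marginals as }\pi\}.
\]
The plan is \emph{optimal} if $\Delta(\pi)=0$. By the usual gluing argument, $\Delta$ is weakly continuous.

Let $F$ be a finite subset of $(\R^d)^N$ with coordinate projections $F_1,\ldots,F_N$. We call $F$ \emph{optimal} if there are functions $f_i:F_i\to\R$ such that
\begin{equation}\label{eq:split}
 \sum_{i=1}^Nf_i(x_i)\le c(z)\ \text{ on }F_1\times\cdots\times F_N,\ \text{ with equality on }F.
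\end{equation}
Every plan carried by an optimal set is optimal. Conversely, by Kantorovich duality, every finite subset of the support of an optimal plan is optimal. For $N=2$, Rockafellar's theorem \cite{Roc} says that $F$ is optimal if and only if
\begin{equation}\label{eq:G}
 G(z^1,\ldots,z^n):=2\sum_{j=1}^ny^j\cdot(x^{j+1}-x^j)\le0,\qquad x^{n+1}=x^1,
\end{equation}
for all cycles of points $z^j=(x^j,y^j)$ of $F$. It suffices to check cycles of distinct points.

A set is \emph{$k$-optimal} if all its subsets with at most $k$ points are optimal. We write
\[
 \Delta_{N,d}(k)=\sup\{\Delta(\pi):\supp\pi\text{ is $k$-optimal}\}.
\]

\section{Minibatch objectives}\label{sec:3}

Let $k\ge2$ and $\ell:(B^N)^k\times B^{(N-1)k}\to\R$. For a plan $\pi$ and a tuple $\mu$ set
\[
 L(\pi;\mu)=\E\,\ell\left(Z^1,\ldots,Z^k;\,(Y_i^j)_{2\le i\le N,\,1\le j\le k}\right),
\]
where $Z^j\sim\pi$ and $Y_i^j\sim\mu_i$ are all independent. For a map $T$ we write $L(T;\mu)=L(T\sharp\mu_1;\mu)$. We say that $L$ is a \emph{proper objective with batch size $k$} if the following conditions hold.
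\begin{enumerate}
\item[(A1)] The function $\ell$ is continuous and does not depend on $\mu$.
\item[(A2)] $L(T^*;\mu)\le L(T;\mu)$ for every smooth $\mu$ and every map $T$.
\end{enumerate}
Under (A1), $L$ is jointly weakly continuous. In particular, (A2) is unchanged if $T$ ranges only over a class of $B^N$-valued networks that is dense among the maps in $L^2(\mu_1)$.

Training produces approximate minimizers, so we measure the accuracy of a proper objective by
\[
 e(L)=\lim_{\eta\searrow0}\ \sup\left\{|M(T)-M(T^*)|:\ \mu\text{ smooth},\ L(T;\mu)\le L(T^*;\mu)+\eta\right\}.
\]
Let $e_{N,d}(k)$ be the infimum of $e(L)$ over all proper objectives with batch size $k$.

\begin{ex}
By \eqref{eq:mmd}, the objective \eqref{eq:pen} satisfies (A1) with $k=2$.
\end{ex}

\begin{ex}
For any fixed $\lambda_2,\ldots,\lambda_N>0$, let
\begin{equation}\label{eq:best}
 L_k(\pi;\mu)=\E\,\Delta\Big(\frac1k\sum_{j=1}^k\delta_{Z^j}\Big)+\sum_{i=2}^N\lambda_i\,\gamma_K(\pi_i,\mu_i)^2,
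\end{equation}
where $\pi_i$ is the $i$-th marginal of $\pi$. The first term is the multi-marginal version of the Monge gap \cite{UC} of the batch.
\end{ex}

\begin{lem}\label{lem:upper}
The objective $L_k$ is proper, and $e_{N,d}(k)\le e(L_k)\le\Delta_{N,d}(k)$.
\end{lem}

\begin{proof}
Condition (A1) follows from \eqref{eq:mmd} and the continuity of $\Delta$. Condition (A2) holds because $L_k\ge0$ and $L_k(T^*;\mu)=0$. Suppose that $L_k(T^n;\mu^n)\to0$ with $\mu^n$ smooth. Along a subsequence, $\mu^n\to\mu$ and $T^n\sharp\mu_1^n\to\pi$ weakly, with $L_k(\pi;\mu)=0$. Thus $\pi$ has marginals $\mu$. Moreover, the continuous function $\Delta(\frac1k\sum_j\delta_{z^j})$ vanishes on $(\supp\pi)^k$, so $\supp\pi$ is $k$-optimal. The cost errors of $T^n$ converge along the subsequence to $\Delta(\pi)\le\Delta_{N,d}(k)$.
\end{proof}

\begin{rem}
For $d=1$, sorting the coordinates of two incomparable points of $\R^N$ strictly lowers their total cost. A $2$-optimal support is therefore totally ordered, and the plan is optimal. So $e_{N,1}(k)=\Delta_{N,1}(k)=0$.
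\end{rem}

\begin{rem}
The definition does not cover methods that also learn dual potentials, restrict the map to gradients of convex functions (as in \cite{Mak,DLV}), or use derivatives of the map or its values away from the samples. Also, (A2) is imposed on all smooth marginals, with no uniform bound on the densities or their derivatives. We make no claim about objectives designed for a smaller class.
\end{rem}

\section{Non-uniqueness result}\label{sec:4}

Let $R_\theta$ be the rotation by the angle $\theta$ in the first two coordinates of $\R^d$.

\begin{thm}\label{thm:1}
Let $d\ge2$, and suppose that $(A1)$ and $(A2)$ hold with batch size $k$.
\begin{enumerate}
\item[\rm(a)] If every $\mu_i$ is uniform on $B$, then $(\mathrm{id},R_\theta,\ldots,R_\theta)$ minimizes $L(\cdot\,;\mu)$ whenever $|\theta|<\pi/(Nk)$.
\item[\rm(b)] Let $N=2$ and let $\mu$ be smooth. Let $\Phi_t$ be the flow of a smooth vector field $v$, compactly supported in the interior of $B$, with $\operatorname{div}(\mu_1v)=0$. Then $(\mathrm{id},T_2^*\circ\Phi_t)$ minimizes $L(\cdot\,;\mu)$ for all small $|t|$.
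\end{enumerate}
In particular, no objective satisfying $(A1)$ has $T^*$ as its unique minimizer for every smooth $\mu$.
\end{thm}

\begin{rem}
The fields in (b) form an infinite-dimensional space. The objective \eqref{eq:pen} takes different values at the maps in (a), so it violates (A2) for every continuous kernel and all finite weights.
\end{rem}

In the rest of this section $L$ is proper and $m=Nk$. We first transfer (A2) to discrete plans.

\begin{lem}\label{lem:disc}
Let $\pi$ be a finitely supported optimal plan with marginals $\mu$, and let $\pi'$ be a finitely supported plan with first marginal $\mu_1$. There are smooth $\mu^n\to\mu$, with Monge solutions $T^{*,n}$, and maps $T^n$ such that
\[
 T^{*,n}\sharp\mu_1^n\to\pi,\qquad T^n\sharp\mu_1^n\to\pi'.
\]
Consequently $L(\pi;\mu)\le L(\pi';\mu)$.
\end{lem}

\begin{proof}
Write $\bar z=\frac1N\sum_ix_i$. Since $c(z)=N\sum_i|x_i|^2-|\sum_ix_i|^2$, optimal plans are those that maximize the $L^2$ norm of $\sum_ix_i$. Exchanging the $i$-th coordinates of $z,z'\in\supp\pi$ gives $(x_i-x_i')\cdot\sum_{j\ne i}(x_j-x_j')\ge0$. If $\bar z=\bar z'$, the left side equals $-|x_i-x_i'|^2$. So $z\mapsto\bar z$ is injective on $\supp\pi$.

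For $0<t<1$, let $\pi^t$ be the image of $\pi$ under $z\mapsto((1-t)x_i+t\bar z)_{i\le N}$. Any plan with the marginals of $\pi^t$ is the law of $((1-t)X_i^i+t\bar Z^i)_{i\le N}$, where each $Z^i=(X^i_1,\ldots,X^i_N)$ has law $\pi$. By the optimality of $\pi$,
\[
 \Big\|(1-t)\sum_iX_i^i+t\sum_i\bar Z^i\Big\|_{L^2}\le(1-t)N\|\bar Z^1\|_{L^2}+t\Big\|\sum_i\bar Z^i\Big\|_{L^2}\le N\|\bar Z^1\|_{L^2}.
\]
The plan $\pi^t$ attains this bound. Equality forces $\bar Z^1=\cdots=\bar Z^N$, and hence $Z^1=\cdots=Z^N$. Thus $\pi^t$ is the only optimal plan with its marginals. By the continuity of $\Delta$, it is the limit of the Monge plans of any smooth approximation of these marginals. A diagonal argument as $t\searrow0$ gives $\mu^n$.

Let $S_n$ be the quadratic optimal map from $\mu_1^n$ to $\mu_1$, so that $\int|S_n(x)-x|^2\mu_1^n(dx)\to0$. Divide each cell $S_n^{-1}(x_1)$ into Borel sets of $\mu_1^n$-measure $\pi'(\{z\})$, one for each $z\in\supp\pi'$ with first coordinate $x_1$. On the set belonging to $z$, put $T^n(x)=(x,x_2,\ldots,x_N)$. Then $T^n\sharp\mu_1^n\to\pi'$. The last assertion follows by passing to the limit in (A2).
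\end{proof}

The next lemma says that a proper objective can distinguish two plans with the same marginals only through samples that witness non-optimality. Let $\mathcal W$ be the open set of tuples in $(B^N)^m$ whose entries do not form an optimal set.

\begin{lem}\label{lem:key}
If the plans $\pi$ and $\pi'$ both have marginals $\mu$, then
\[
 |L(\pi';\mu)-L(\pi;\mu)|\le2k\|\ell\|_\infty\,(\pi+\pi')^{\otimes m}(\mathcal W).
\]
\end{lem}

\begin{proof}
Step (i). For a plan $\rho$ put
\[
 D(z;\rho)=\sum_{j=1}^k\E\,\ell(Z^1,\ldots,Z^{j-1},z,Z^{j+1},\ldots,Z^k;Y),
\]
where the $Z$'s are drawn from $\rho$ and the $Y$'s from its marginals. Each $Y$ can be realized as a coordinate of a further independent draw from $\rho$. Hence
\[
 D(z;\rho)=\int p(z;w)\,\rho^{\otimes(m-1)}(dw)
\]
for a continuous function $p$ that is symmetric in $w=(w^1,\ldots,w^{m-1})$ and bounded by $k\|\ell\|_\infty$. We claim that
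\begin{equation}\label{eq:p}
 p(z;w)=p(z';w)\quad\text{if }x_1=x_1'\text{ and }(z,w),(z',w)\notin\mathcal W.
\end{equation}

Let $\rho=\sum_at_a\delta_{w^a}$, where $(t_a)$ is any probability vector. The plan $(1-\varepsilon)\rho+\varepsilon\delta_z$ is optimal. Denote its marginals by $\mu^\varepsilon$. Lemma~\ref{lem:disc} gives
\begin{align*}
 0&\le L((1-\varepsilon)\rho+\varepsilon\delta_{z'};\mu^\varepsilon)-L((1-\varepsilon)\rho+\varepsilon\delta_z;\mu^\varepsilon)\\
 &=\varepsilon\left(D(z';\rho)-D(z;\rho)\right)+O(\varepsilon^2).
\end{align*}
So $D(z';\rho)\ge D(z;\rho)$, and exchanging $z$ and $z'$ gives equality. The difference $D(z';\rho)-D(z;\rho)$ is a homogeneous polynomial in $(t_a)$ that vanishes on the simplex, hence identically. Its coefficient of $t_1\cdots t_{m-1}$ is $(m-1)!\,(p(z';w)-p(z;w))$. This proves \eqref{eq:p}.

Step (ii). Couple $Z\sim\pi$ and $Z'\sim\pi'$ so that their first coordinates agree. The plans $\rho_s=(1-s)\pi+s\pi'$ all have marginals $\mu$. Therefore
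\[
 \frac d{ds}L(\rho_s;\mu)=\E\left[p(Z';W)-p(Z;W)\right],
\]
where $W\sim\rho_s^{\otimes(m-1)}$ is independent of $(Z,Z')$. By \eqref{eq:p}, the integrand vanishes unless $(Z,W)\in\mathcal W$ or $(Z',W)\in\mathcal W$. This event has probability at most $(\pi+\pi')^{\otimes m}(\mathcal W)$.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{thm:1}$]
Step (i). Let $S_t=R_t$ in case (a) and $S_t=T_2^*\circ\Phi_t$ in case (b). We show that for some $b>0$,
\begin{equation}\label{eq:strict}
 \sum_{j=1}^nS_t(x^j)\cdot(x^j-x^{j+1})\ge b\sum_{j=1}^n|x^j-x^{j+1}|^2
\end{equation}
for all cycles of length $n\le m$ and all $|t|\le t_0$. Here $t_0$ is any number below $\pi/m$ in case (a), and is small in case (b).

Case (a) is the computation behind Asplund's example \cite{Asp}. The coordinates that are not rotated satisfy \eqref{eq:strict} with $b=1/2$. Identify the first two coordinates with $\mathbb C$ and write $x^j=\sum_l\hat x_le^{2\pi\mathrm{i}jl/n}$. Their contributions to the two sums in \eqref{eq:strict} are
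\[
 2n\sum_{l=1}^{n-1}|\hat x_l|^2\sin\frac{\pi l}n\,\sin\Big(\frac{\pi l}n-t\Big)
 \quad\text{and}\quad
 4n\sum_{l=1}^{n-1}|\hat x_l|^2\sin^2\frac{\pi l}n .
\]
All the sines are at least $\sin(\pi/m-t_0)>0$, which gives \eqref{eq:strict}.

In case (b), the global regularity theorem for smooth positive densities on smooth uniformly convex domains \cite{Caf,Urb} gives $T_2^*=\nabla\varphi$ with $\varphi\in C^2(B)$ and $D^2\varphi\ge aI$ for some $a>0$. So $S_0$ satisfies \eqref{eq:strict} with $b=a/2$. The Lipschitz constant of $E_t=S_t-S_0$ tends to $0$ with $t$. After subtracting $E_t(x^1)$ from every $E_t(x^j)$, we see that
\[
 \Big|\sum_jE_t(x^j)\cdot(x^j-x^{j+1})\Big|\le\operatorname{Lip}(E_t)\Big(\sum_j|x^j-x^{j+1}|\Big)^2\le m\operatorname{Lip}(E_t)\sum_j|x^j-x^{j+1}|^2 .
\]
This gives \eqref{eq:strict} with $b=a/4$.

Step (ii). The plans $\pi^t=(\mathrm{id},S_t,\ldots,S_t)\sharp\mu_1$ all have marginals $\mu$, and $|S_t-S_s|\le\Lambda|t-s|$ for some $\Lambda$. Take $s,t\in[-t_0,t_0]$. Suppose that $x^1,\ldots,x^m$ are at mutual distance at least $\Lambda|t-s|/b$, and that $y^j\in\{S_s(x^j),S_t(x^j)\}$. By \eqref{eq:strict}, the pairs $(x^j,y^j)$ satisfy \eqref{eq:G}, so they admit potentials $f_1,f_2$ as in \eqref{eq:split}. Since $c(z)\ge\sum_{i\ge2}|x_1-x_i|^2$, the potentials $(N-1)f_1,f_2,\ldots,f_2$ show that the points $(x^j,y^j,\ldots,y^j)$ form an optimal set.

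Because $\mu_1$ has a bounded density, it follows that $(\pi^s+\pi^t)^{\otimes m}(\mathcal W)=O(|t-s|^d)$. Lemma~\ref{lem:key} now gives $|L(\pi^t;\mu)-L(\pi^s;\mu)|=O(|t-s|^d)$. As $d\ge2$, the function $t\mapsto L(\pi^t;\mu)$ is constant. By (A2), its value at $t=0$ is the minimum over all maps.
\end{proof}

\section{Convergence rates}\label{sec:5}

We now bound the error that remains at batch size $k\ge2$.

\begin{thm}\label{thm:2}
There are absolute constants $b,C>0$ such that
\begin{align*}
 \frac b{k\log^2k}&\le e_{2,2}(k)\le\Delta_{2,2}(k)\le\frac C{k\log^2k},\\
 \frac bk&\le e_{2,d}(k)\le\Delta_{2,d}(k)\le\frac4{k-1},\qquad d\ge3.
\end{align*}
\end{thm}

\begin{thm}\label{thm:3}
Let $N\ge3$ and $d\ge2$. There are constants $b,C>0$, depending only on $N$ and $d$, such that
\[
 b\,k^{-2/d}(\log k)^{-4}\le e_{N,d}(k)\le\Delta_{N,d}(k)\le C\,k^{-2/d}.
\]
\end{thm}

\begin{rem}
By Lemma~\ref{lem:upper}, the objective \eqref{eq:best} attains the upper bounds. Since $\Delta_{N,d}(k)\to0$, drawing $k$ at random from a distribution with unbounded support gives an objective whose only minimizer is $T^*$. So the bound on the batch size in Theorem~\ref{thm:1} is necessary.
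\end{rem}

All the lower bounds come from the following observation.

\begin{lem}\label{lem:lower}
Let $\pi^+$ and $\pi^-$ be finitely supported plans with the same marginals $\mu$. Suppose that $\pi^+$ is optimal and that $\supp\pi^+\cup\supp\pi^-$ is $Nk$-optimal. Then $e_{N,d}(k)\ge M(\pi^-)-M(\pi^+)$.
\end{lem}

\begin{proof}
For any proper $L$, Lemma~\ref{lem:key} gives $L(\pi^-;\mu)=L(\pi^+;\mu)$. Apply Lemma~\ref{lem:disc} with $\pi=\pi^+$ and $\pi'=\pi^-$. Then $L(T^n;\mu^n)-L(T^{*,n};\mu^n)\to0$, while the cost errors tend to $M(\pi^-)-M(\pi^+)$.
\end{proof}

We shall construct such plans on $\R^d$ and then translate and scale them into $B$. This divides the costs by a constant times the squared diameter. We may also append coordinates $x_i=0$, because this adds to $c$ only a sum of functions of one variable. So examples with two or three marginals serve for all larger $N$.

\begin{rem}
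The lower bounds concern proper objectives, and they do not prevent \eqref{eq:pen} from becoming accurate as $\lambda_i\to\infty$. The proof does give a trade-off for other objectives. Suppose that $|\ell|\le1$ and that (A2) holds up to an additive error $\beta\le1$. Taking $\varepsilon=\sqrt\beta$ in the proof of Lemma~\ref{lem:key} bounds the polynomial there, and hence its coefficients, by $C_{N,k}\sqrt\beta$. So $|L(\pi^-;\mu)-L(\pi^+;\mu)|\le C_{N,k}\sqrt\beta$ for the plans of Lemma~\ref{lem:lower}.
\end{rem}

\subsection{Two marginals}

The logarithms in the plane come from a packing estimate. Call $p_1,\ldots,p_n\in\R^2$ \emph{spread} if $|p_i-p_j|^2\ge|i-j|$ for all $i,j$. Isoperimetry is used in a similar spirit for ultrametrics in \cite{BCIS}.

\begin{lem}\label{lem:plane}
The closed $2^J$-neighborhood of a spread sequence of length $4^J$ has area at least $b(J+1)^24^J$, where $b>0$ is an absolute constant.
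\end{lem}

\begin{proof}
Let $4^Jh_J$ be the infimum of these areas, so that $h_0=\pi$. Fix a spread sequence of length $4^J$, $J\ge1$. Let $r(x)$ be the distance from $x$ to the sequence, and put
\[
 u(x)=\min_i\left(i+2|x-p_i|^2\right).
\]
If $t=|x-p_i|$ and $s=|x-p_j|$, then
\[
 i+2t^2\ge j-(t+s)^2+2t^2=j+(t-s)^2-2s^2 .
\]
Hence $|u(x)-j|\le2|x-p_j|^2$ for every $j$, and a minimizing index $i$ satisfies $t\le3s$. Choosing $p_j$ nearest to $x$ gives $|\nabla u|\le12r$ almost everywhere.

Take $1$-Lipschitz functions $\zeta,\chi$ with values in $[0,1]$, such that $\zeta=1$ on $[-2,3]$, $\zeta=0$ off $[-3,4]$, $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. For integers $0\le j<J$ and $0\le a<4^{J-j}$, let
\[
 F_{j,a}=\zeta(4^{-j}u-a)\,\chi(2^{-j}r).
\]
This function equals $1$ on the $2^j$-neighborhood of the spread block $(p_i:a4^j<i\le(a+1)4^j)$. The planar Sobolev inequality therefore gives $\int|\nabla F_{j,a}|\ge\|F_{j,a}\|_{L^2}\ge2^j\sqrt{h_j}$.

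At any point, at most eight values of $a$ contribute to $\sum_a|\nabla F_{j,a}|$. Thus
\[
 \sum_a|\nabla F_{j,a}|\le104\cdot4^{-j}\,r\,\mathbf 1_{\{r\le2^{j+1}\}}.
\]
Multiply by $2^j$, sum over $j<J$, and integrate. Since $\sum_{j<J}2^{-j}r\mathbf 1_{\{r\le2^{j+1}\}}\le4\cdot\mathbf 1_{\{r\le2^J\}}$, taking the infimum over sequences gives
\[
 \sum_{j<J}\sqrt{h_j}\le416\,h_J.
\]
By induction, $\sqrt{h_J}\ge(J+1)/1664$.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{thm:2}$]
Step (i). We prove the upper bound $4/(k-1)$, using a stationary chain as in Beiglb\"ock \cite{Bei}. Let $\pi$ have $k$-optimal support, and let $\pi^*$ be an optimal plan with the same marginals. By repeated gluing, there are $Z^j=(X^j,Y^j)\sim\pi$, $j\ge1$, with $(X^{j+1},Y^j)\sim\pi^*$. Then $2\E[Y^j\cdot(X^{j+1}-X^j)]=\Delta(\pi)$. The term that closes a cycle in \eqref{eq:G} is at least $-4$, so
\begin{equation}\label{eq:chain}
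 (n-1)\Delta(\pi)-4\le\E\,G(Z^1,\ldots,Z^n).
\end{equation}
For $n=k$ the right side is at most $0$.

Step (ii). Let $d=2$. We may assume that $k$ is large. Take a cycle $z^1,\ldots,z^n$ in $\supp\pi$ with $n>k$, and put $\bar z^j=(x^j+y^j)/2\in B$. Let $J$ be maximal with $2\cdot4^J\le k$. If the points $a^{-1/2}\bar z^{2i}$, $1\le i\le4^J$, are spread, then Lemma~\ref{lem:plane} gives $\pi(a^{-1/2}+2^J)^2\ge b(J+1)^24^J$. This fails for $a=C/(k\log^2k)$ with a suitable absolute $C$. So there are $i<j\le k$ with $j-i\ge2$ and
\[
 |\bar z^i-\bar z^j|^2\le a(j-i)/2\le a(j-i-1).
\]
Cutting the cycle along this chord gives
\[
 G(z^1,\ldots,z^n)=G(z^i,\ldots,z^j)+G(z^1,\ldots,z^i,z^j,\ldots,z^n)+2(x^i-x^j)\cdot(y^i-y^j).
\]
The first term is at most $0$. The last is at most $2|\bar z^i-\bar z^j|^2\le2a(j-i-1)$, and the cycle in the middle is shorter by $j-i-1$. By induction, $G\le2an$ on all cycles of length $n$. Letting $n\to\infty$ in \eqref{eq:chain} gives $\Delta(\pi)\le2a$.

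Step (iii). For the lower bounds we widen the gaps of a space-filling curve, as in Whitney's example \cite{Whi}. Let $D\in\{2,3\}$. Peano's construction \cite{Pea} gives a nearest-neighbor path through all points of $\{0,\ldots,3^J-1\}^D$ that joins two opposite corners and visits each triadic subcube in consecutive steps. Orient it so that its first two coordinates go from $(3^J-1,0)$ to $(0,3^J-1)$, and reflect it in the hyperplanes $t_1=3^J-\frac12$ and $t_2=3^J-\frac12$. The four copies join into a cycle of length $n=4\cdot3^{DJ}$.

Stretch every axis so that the gap between $t-1$ and $t$ has length $3^{Dv/2}$, where $3^v$ is the largest power of $3$ dividing $t$. Call the resulting points $p_i$, $i\in\Z/n\Z$. Their diameter is $O(\sum_{v\le J}3^{J-v}3^{Dv/2})$. Its square is $O(n\log^2n)$ for $D=2$ and $O(n)$ for $D=3$.

Write $\|i-l\|$ for the cyclic distance. If $3^{Dv}\le\|i-l\|<3^{D(v+1)}$, then $p_i$ and $p_l$ come from different triadic cubes of side $3^v$, so a gap of length at least $3^{Dv/2}$ separates them. Hence
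\begin{equation}\label{eq:snow}
 |p_i-p_l|^2\ge\max\{1,\|i-l\|/27\},\qquad i\ne l.
\end{equation}

Step (iv). Let $\eta=1/100$, and define
\[
 y_i=\frac{p_i+p_{i+1}}2+\frac{\eta\,(p_{i+1}-p_i)}{2|p_{i+1}-p_i|^2},\qquad
 \tilde c(l,i)=c(p_l,y_i)-\frac{c(p_i,y_i)+c(p_{i+1},y_i)}2 .
\]
Then $\tilde c(i,i)=\eta/2$ and $\tilde c(i+1,i)=-\eta/2$. For any other $l$, let $r$ be the distance from $p_l$ to $\{p_i,p_{i+1}\}$, and let $s\ge1$ be the cyclic distance from $l$ to $\{i,i+1\}$. Since $p_i$ and $p_{i+1}$ are neighbors in a rectangular grid containing $p_l$, we have $(p_l-p_i)\cdot(p_l-p_{i+1})\ge r^2$. Expanding $\tilde c$ and using \eqref{eq:snow},
\begin{equation}\label{eq:slack2}
 \tilde c(l,i)\ge r^2-\eta\left(r+\tfrac12\right)\ge\frac{r^2}2\ge\frac s{54}\ge\eta\left(s+\tfrac12\right).
\end{equation}
Let $\pi^-$ be uniform on the pairs $(p_i,y_i)$ and $\pi^+$ uniform on the pairs $(p_{i+1},y_i)$. They have the same marginals. The plan $\pi^+$ is optimal because $\tilde c\ge-\eta/2$, and $M(\pi^-)-M(\pi^+)=\eta$.

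Let $F$ consist of at most $n/2$ of these pairs, and let $I$ be the set of $i$ such that $y_i$ occurs in $F$. Define $f$ on $\Z/n\Z$ by
\[
 f(i+1)-f(i)=-\eta\quad(i\in I),\qquad f(i+1)-f(i)=\frac{\eta|I|}{n-|I|}\quad(i\notin I).
\]
Then $f$ is $\eta$-Lipschitz. By \eqref{eq:slack2}, we have $f(l)-\frac12(f(i)+f(i+1))\le\tilde c(l,i)$ for all $l$ and all $i\in I$, with equality for $l\in\{i,i+1\}$. So $F$ is optimal. Choose the least $J$ with $n\ge2Nk$, scale into $B$, and apply Lemma~\ref{lem:lower}. The case $D=3$ covers all $d\ge3$.
\end{proof}

\subsection{Three or more marginals}

With two marginals, any improvement of a plan decomposes into cycles, and one cycle can be tested alone. A third marginal can force mass to divide equally between two routes. We repeat this division along a tree that nearly fills the ball.

For the upper bound we use two known results. Write $\mathsf N(A,A')$ for the least number of translates of $A'$ that cover $A$.
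\begin{itemize}
\item Bronshtein \cite{Bro}: for $0<\varepsilon\le1$, the convex $1$-Lipschitz functions on $B$ that vanish at $0$ have an $\varepsilon$-net in the uniform norm with at most $\exp(C_d\varepsilon^{-d/2})$ elements.
\item Artstein, Milman and Szarek \cite{AMS}: there is an absolute constant $a$ such that $\mathsf N(U,aA^\circ)\le\mathsf N(A,U)^a$. Here $U$ is the unit ball of a finite-dimensional Hilbert space, $A$ is any symmetric convex body in that space, and $A^\circ$ is its polar.
\end{itemize}
Bronshtein's theorem is applied to empirical transport costs in \cite{Chi}. To cover $d\le4$ as well, we replace random sampling by Beck's partial coloring argument \cite{Bec}.

\begin{proof}[Proof of Theorem $\ref{thm:3}$]
Constants may depend on $N$ and $d$.

Step (i). We prove the upper bound, and may assume that $k$ is large. Let $\mathcal F$ consist of the functions
\[
 s_0+s_1c(z)+\sum_i(\varphi_i-\psi_i)(x_i),
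\]
where $|s_0|,|s_1|\le1$ and $\varphi_i,\psi_i$ are convex, $1$-Lipschitz on $B$, and zero at $0$. This class is convex, symmetric, uniformly bounded and equicontinuous. Put $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}\int f\,d\nu$.

Let $\rho$ be a plan with exactly $n>k$ atoms, and let $U$ be the unit ball of $L^2(\rho)$. Apply the two results above to $A=(\mathcal F+\varepsilon U)/(2\varepsilon)$, where $\varepsilon$ is a large constant times $n^{-2/d}$. They show that $U$ is covered by at most $2^{n/2}$ translates of $aA^\circ$. All $2^n$ sign vectors lie in $U$, so one translate contains at least $2^{n/2}$ of them. A Hamming ball of radius $n/10$ has at most $2^{0.47n}$ points. Hence two of these vectors differ in more than $n/10$ places.

Half their difference is a function $\chi$ with values in $\{-1,0,1\}$ and $\|\chi\rho\|_{\mathcal F}\le2a\varepsilon$. After a change of sign, $\chi=-1$ on more than $n/20$ atoms. Since $1\in\mathcal F$, the mass of $(1+\chi)\rho$ is $1+O(\varepsilon)$. Normalizing it gives a plan $\rho'$ on at most $19n/20$ atoms of $\rho$, with $\|\rho'-\rho\|_{\mathcal F}\le Cn^{-2/d}$.

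Now let $\pi$ have $k$-optimal support. Start from a sufficiently close finitely supported approximation of $\pi$ on $\supp\pi$, and repeat the reduction until at most $k$ atoms remain. The errors are dominated by a geometric series. We obtain a plan $\rho$ on an optimal set $F$ with $\|\pi-\rho\|_{\mathcal F}\le Ck^{-2/d}$.

Take potentials $f_i$ for $F$ as in \eqref{eq:split}. For $i=1,\ldots,N$ in turn, replace $f_i$ by the infimum of $c-\sum_{j\ne i}f_j$ over the current domains of the other variables. This extends $f_i$ to $B$, and $(N-1)|x|^2-f_i(x)$ is then convex and $2(N-1)$-Lipschitz. The function $S=c-\sum_if_i$ is nonnegative on $B^N$, vanishes on $F$, and lies in $C\mathcal F$ up to an additive constant. Hence
\[
 \Delta(\pi)\le\int S\,d\pi=\int S\,d(\pi-\rho)\le Ck^{-2/d}.
\]

Step (ii). For $d=2$, the lower bound follows from the example in the proof of Theorem~\ref{thm:2}. Let $d\ge3$. It suffices to give an example with three marginals, and we first build a directed network.

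The \emph{entrance} and \emph{exit} of a cube are the centers of its two faces orthogonal to the first axis. In $Q=[0,8]^d$ consider the $2^d$ subcubes that are products of the intervals $[1,3]$ and $[5,7]$. In the open region between $\partial Q$ and the subcubes, draw two disjoint directed trees. The first is a complete binary tree of depth $d$, leading from the entrance of $Q$ to the entrances of the subcubes. The second leads from their exits to the exit of $Q$.

Since $d\ge3$, the trees can be drawn without crossings, using axis-parallel segments with rational endpoints. We arrange that they meet the faces only at entrances and exits, and perpendicularly there. We also arrange that each branch point of the first tree lies in $(3,5)^d$ and has two perpendicular outgoing segments. Fix an integer $P$ such that the drawing consists of edges of $P^{-1}\Z^d$. Take $P$ so large that, at each such branch point, the lattice square spanned by the two outgoing edges lies in $(3,5)^d$ and has its fourth corner off the drawing.

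A \emph{cable of level $j$} occupies a cube of side $s_j=4P(j+1)2^j$. A cable of level $0$ is the straight path of unit edges from entrance to exit. For $j\ge1$, stretch the intervals $[1,3]$ and $[5,7]$ by the factor $j$ in every coordinate, and then dilate by $P2^j$. The drawing now consists of $O(j)$ edges of $2^j\Z^d$ in a cube of side $s_j$. The subcubes are lattice cubes of side $2Pj2^j=s_{j-1}$. Insert a cable of level $j-1$ in each of them.

Take a cable of level $J\ge1$. Join its exit to its entrance by a path of $O(J)$ edges of $2^J\Z^d$ that meets the cube only at these two points, and perpendicularly. Mark one edge of this path that does not touch the cube, with tail $p_*$ and head $p_*'$. The network has diameter $O(J2^J)$, and all its vertices lie in $\Z^d$.

At each branch point of a copy of the first tree, regard the two outgoing edges as one \emph{junction}, with tail $p_0$ and heads $p_1,p_{-1}$. The junctions and the remaining edges are called \emph{sites}. Every vertex is the tail of exactly one site. A site of mesh $u$ has a center $q$, namely the midpoint of the edge or the center of the square, and its own vertices are at distance $r=u/2$ or $r=u/\sqrt2$ from $q$. We claim that every other vertex $p$ satisfies
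\begin{equation}\label{eq:empty}
 |p-q|^2-r^2\ge1\ \text{ for an edge},\qquad |p-q|\ge u\ \text{ for a junction or the marked edge}.
\end{equation}
This is clear if $p$ belongs to the lattice of the site. Otherwise $p$ lies in one of the subcubes or outside the cube of the site's cable; for a site on the return path, it lies in the cube of level $J$. A site that does not touch such a region is at distance at least $u$ from it. A site that touches it is an edge $[p',p'']$ meeting a face perpendicularly at $p''$, and then
\[
 |p-q|^2-r^2=(p-p')\cdot(p-p'')
\]
is a positive integer. This proves \eqref{eq:empty}. In particular, distinct sites have distinct centers. The centers lie in $\frac12\Z^d$, so they are at least $\frac12$ apart.

Step (iii). The atoms of the first marginal are the vertices. At each site we place atoms $x_2=q+\xi_2$ and $x_3=q+\xi_3$ of the other two marginals. Note that
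\begin{equation}\label{eq:expand}
 c(p,x_2,x_3)=2|p-q|^2-2(p-q)\cdot(\xi_2+\xi_3)+|\xi_2|^2+|\xi_3|^2+|\xi_2-\xi_3|^2 .
\end{equation}
Let $\tau>0$ be a small absolute constant and $g=\tau^2/3$. In each of the following cases, $C_q=2r^2+O(\tau^2)$ denotes a constant of the site.
\begin{itemize}
\item At an unmarked edge take $\xi_2=\xi_3=0$. Then $c=C_q$ at both its vertices.
\item At the marked edge take $\xi_2=\xi_3=g(p_*'-p_*)/(2u^2)$. Then $c=C_q+g$ at $p_*$ and $c=C_q-g$ at $p_*'$.
\item At a junction write $p_1=p_0+ue$ and $p_{-1}=p_0+ue'$, and choose a unit vector $e''$ orthogonal to $e$ and $e'$. Put $\alpha=2\tau^2/u$ and $\beta=(\tau^2+2\alpha^2)^{1/2}$. Each of the two marginals gets two atoms, indexed by $\sigma_2,\sigma_3\in\{-1,1\}$:
\begin{align*}
 \xi_2&=\sigma_2\left(\alpha(e-e')+\beta e''\right)-\tfrac\alpha2(e+e'),\\
 \xi_3&=\sigma_3\left(\alpha(e-e')-\beta e''\right)-\tfrac\alpha2(e+e').
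\end{align*}
For $t\in\{-1,0,1\}$ we have $(p_t-q)\cdot(e-e')=tu$ and $(p_t-q)\cdot(e+e')=-(1-t^2)u$. Also $|\xi_2-\xi_3|^2=8\alpha^2+\tau^2(\sigma_2+\sigma_3)^2$, while $|\xi_2|$ and $|\xi_3|$ do not depend on the signs. So \eqref{eq:expand} gives
\begin{equation}\label{eq:junction}
 c(p_t,x_2,x_3)=C_q+\tau^2(\sigma_2+\sigma_3-2t)^2 .
\end{equation}
\end{itemize}
Let $\Gamma$ consist of the two triples at each edge and of the four triples with $\sigma_2+\sigma_3=2t$ at each junction.

For a vertex $p$ and atoms $x_2,x_3$ at sites with centers $q,q'$, define
\[
 S(p,x_2,x_3)=\left(|p-x_2|^2-\tfrac12C_q\right)+\left(|p-x_3|^2-\tfrac12C_{q'}\right)+|x_2-x_3|^2 .
\]
This differs from $c$ by a sum of functions of one variable. On $\Gamma$ it vanishes, except for the values $\pm g$ at the marked edge.

Each bracket is $O(\tau^2)$ if $p$ belongs to the corresponding site. Otherwise it is at least $\frac14$, by \eqref{eq:empty} and $|\xi_i|\le2\tau$. If $q\ne q'$, then $|x_2-x_3|\ge\frac12-4\tau$. Together with \eqref{eq:junction}, this shows that for small $\tau$,
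\begin{equation}\label{eq:slack3}
 S\ge4\tau^2\quad\text{on all triples of atoms outside }\Gamma.
\end{equation}

Step (iv). Consider the walk that follows the network and chooses each head of a junction with probability $\frac12$. One round, from $p_*$ back to $p_*$, uses $O(J^2)$ sites. It passes through exactly one of the $2^{dJ}$ cables of level $0$, and this cable is uniformly distributed.

Give each site the probability that a round uses it, divided by the expected length $\Lambda=O(J^2)$ of a round. Let $\pi^-$ spread this mass evenly over the triples of $\Gamma$ at the site whose first coordinate is the tail. Let $\pi^+$ do the same with the heads. The first marginals agree because the walk leaves each vertex as often as it enters it. The other marginals agree site by site: at a junction, $\sigma_2$ and $\sigma_3$ are uniform signs under both plans.

Add $g/2$ to $S$ for each of the atoms $x_2,x_3$ that belongs to the marked edge. The result is nonnegative and vanishes on $\supp\pi^+$. So $\pi^+$ is optimal, and
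\[
 M(\pi^-)-M(\pi^+)=2g/\Lambda .
\]

Step (v). We show that $\Gamma$ is $2^{dJ-1}$-optimal. Let $F\subset\Gamma$ have at most $2^{dJ-1}$ points, and call a site \emph{open} if it carries a point of $F$. Let $H(p)$ be the probability that the walk from $p$ reaches $p_*$ through open sites only, with $H(p_*)=1$. At an open site other than the marked edge, the value of $H$ at the tail is the average of its values at the heads. At most half the cables of level $0$ contain an open site, so $H(p_*')\le\frac12$. Put
\[
 h_1=\frac{2gH}{1-H(p_*')}.
\]
Then $0\le h_1\le4g$ and $h_1(p_*)-h_1(p_*')=2g$.

At an open edge, marked or not, $S-h_1$ takes the same value on the two triples of $\Gamma$. At an open junction, its values on the four triples are
\[
 -h_1(p_t)=-h_1(p_0)-\tfrac14(\sigma_2+\sigma_3)\left(h_1(p_1)-h_1(p_{-1})\right).
\]
Hence there are functions $h_2,h_3$ on the atoms of the open sites, with $|h_2|,|h_3|\le3g$, such that $h_1+h_2+h_3=S$ on all triples of $\Gamma$ at open sites. On every other triple whose last two coordinates are atoms of open sites, \eqref{eq:slack3} gives
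\[
 h_1+h_2+h_3\le10g\le4\tau^2\le S .
\]
So $F$ is optimal.

Finally, choose the least $J$ with $2^{dJ-1}\ge Nk$ and scale the example into $B$. Lemma~\ref{lem:lower} gives
\[
 e_{N,d}(k)\ge\frac{b'}{J^2\,(J2^J)^2}\ge b\,k^{-2/d}(\log k)^{-4}
\]
for some $b',b>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS} S.~Artstein, V.~Milman, and S.~J. Szarek. Duality of metric entropy. \emph{Ann. of Math.}, 159:1313--1328, 2004.

\bibitem{Asp} E.~Asplund. A monotone convergence theorem for sequences of nonlinear mappings. In \emph{Nonlinear Functional Analysis}, Proc. Sympos. Pure Math.~18, Part~1, pages 1--9. AMS, 1970.

\bibitem{BCIS} M.~B\u{a}doiu, J.~Chuzhoy, P.~Indyk, and A.~Sidiropoulos. Embedding ultrametrics into low-dimensional spaces. In \emph{Symposium on Computational Geometry}, 2006.

\bibitem{Bec} J.~Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. \emph{Combinatorica}, 1:319--325, 1981.

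\bibitem{Bei} M.~Beiglb\"ock. Cyclical monotonicity and the ergodic theorem. \emph{Ergodic Theory Dynam. Systems}, 35:710--713, 2015.

\bibitem{Bel} M.~G. Bellemare et al. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.

\bibitem{Bro} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17:393--398, 1976.

\bibitem{Caf} L.~A. Caffarelli. Boundary regularity of maps with convex potentials, II. \emph{Ann. of Math.}, 144:453--496, 1996.

\bibitem{CFMW} S.~Casalaina-Martin, R.~Frongillo, T.~Morgan, and B.~Waggoner. Multi-observation elicitation. In \emph{Conference on Learning Theory}, 2017.

\bibitem{CH} A.~Chambolle and J.~Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.

\bibitem{Chi} L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X. Vialard, and G.~Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. In \emph{Advances in Neural Information Processing Systems}, 2020.

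\bibitem{DLV} T.~Dumont, T.~Lacombe, and F.-X. Vialard. Learning Monge maps with constrained drifting models. arXiv:2603.25182, 2026.

\bibitem{Fat} K.~Fatras, Y.~Zine, S.~Majewski, R.~Flamary, R.~Gribonval, and N.~Courty. Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792, 2021.

\bibitem{GS} W.~Gangbo and A.~\'Swi\c{e}ch. Optimal maps for the multidimensional Monge--Kantorovich problem. \emph{Comm. Pure Appl. Math.}, 51:23--45, 1998.

\bibitem{Gri} C.~Griessler. $c$-cyclical monotonicity as a sufficient criterion for optimality in the multimarginal Monge--Kantorovich problem. \emph{Proc. Amer. Math. Soc.}, 146:4735--4740, 2018.

\bibitem{Mak} A.~Makkuva, A.~Taghvaei, S.~Oh, and J.~Lee. Optimal transport mapping via input convex neural networks. In \emph{International Conference on Machine Learning}, 2020.

\bibitem{NS} Y.~Nakano and T.~Saito. A deep learning approach to multi-marginal optimal transport via Hilbert space embeddings of probability measures. arXiv:2507.09206, 2025.

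\bibitem{Pea} G.~Peano. Sur une courbe, qui remplit toute une aire plane. \emph{Math. Ann.}, 36:157--160, 1890.

\bibitem{Roc} R.~T. Rockafellar. Characterization of the subdifferentials of convex functions. \emph{Pacific J. Math.}, 17:497--510, 1966.

\bibitem{Sri} B.~K. Sriperumbudur, A.~Gretton, K.~Fukumizu, B.~Sch\"olkopf, and G.~R.~G. Lanckriet. Hilbert space embeddings and metrics on probability measures. \emph{J. Mach. Learn. Res.}, 11:1517--1561, 2010.

\bibitem{Urb} J.~Urbas. On the second boundary value problem for equations of Monge--Amp\`ere type. \emph{J. Reine Angew. Math.}, 487:115--124, 1997.

\bibitem{UC} T.~Uscidda and M.~Cuturi. The Monge gap: a regularizer to learn all transport maps. In \emph{International Conference on Machine Learning}, 2023. arXiv:2302.04953.

\bibitem{Whi} H.~Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1:514--517, 1935.

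\end{thebibliography}

\end{document}
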